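# The Worst-Case Duality Gap for Control-Approximation Problems with Closed Gauges and Scalar Control Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $n$-location median problem, $n$ new points are placed so that the sum of their distances from given points and from each other is minimal. Wanka and Krallert proved strong duality for a generalization with restrictions, control operators and powers of gauges in locally convex spaces. Their argument needs continuous gauges.

Here the gauges are only closed, that is, lower semicontinuous, and mutually comparable with a constant $\kappa$. The control operators are scalars, the exponents are at most $\alpha$, there are no linear terms, and the restriction set has interior points. The primal value is then at most $(1+\kappa\lambda_n)^\alpha$ times the dual value, where $\lambda_n$ is a projection constant. It is proved that $\lambda_n\le(2+o(1))\ln n$.

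This factor is the exact worst case if shifted and repeated distance terms are admitted. Its order $(\kappa\log n)^\alpha$ is already reached by an ordinary location problem with one gauge, one given point and half-space restrictions.

**Keywords:** location problem, control-approximation problem, closed gauge, duality gap, projection constant

**AMS subject classification:** Primary 49N15, 90B85, secondary 41A65, 46B20.

## 1. Introduction

This paper concerns convex problems that measure distances between control variables $x_1,\dots,x_n$ and state variables $a_1,\dots,a_m$, as well as distances among the control variables. The basic example is the restricted multifacility problem

$$\sum_{i,j}w_{ij}\,\gamma(x_j-a_i)^\alpha+\sum_{l<j}\tilde w_{lj}\,\gamma(x_l-x_j)^\alpha\ \to\ \inf_{x\in M}\tag{1.1}$$

with a gauge $\gamma$, non-negative weights and $\alpha\ge1$. Wanka and Krallert [11] treat a generalization of (1.1) in Hausdorff locally convex spaces. Their Theorem 2 asserts strong duality under a Slater condition for the restrictions.

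In [11, Section 3] every gauge is taken to be continuous. A closed gauge is indeed continuous on a barrelled space. In general it is not, as the supremum norm shows on the space of convergent sequences with coordinatewise convergence. It is well known that Fenchel duality can fail without continuity. The question studied here is by how much it can fail.

Suppose that the gauges are closed and mutually comparable, the control operators are scalars, there are no linear terms, and the restriction set has interior points. Then, for a fixed comparison constant, the ratio of the primal to the dual value is $O((\log n)^\alpha)$. The bound does not depend on the space, the weights, the scalars or $m$. An example of the form (1.1) shows that this order cannot be improved.

Section 2 states the problem. Section 3 introduces the comparison constant of the gauges and estimates the relevant projection constants. Section 4 describes the dual problem. The upper bound and the examples are in Section 5, and Section 6 collects the results.

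Later duality theorems for location problems with gauges, such as those in [12], also use continuous gauges. No earlier estimate of the gap for closed gauges is known to the author. The closest work concerns incidence matrices of graphs, which correspond to identity control operators. Their projection constants are $O(\log n)$ by the tree embeddings of [6], and this order is attained by diamond graphs [3] and by cubes [4]. Theorem 4 turns the cube example into a location problem.

For general scalars the matrix cannot be rescaled to an incidence matrix, and the only previous bound known to the author is the Kadec–Snobar bound of order $\sqrt n$. Theorem 1 lowers it to order $\log n$. Its proof builds on the following ideas:

- the heat kernel and entropy argument with which Gurel-Gurevich, Nachmias and Sachdeva [9] sharpened the localization theorem [10] for electrical flows on graphs;
- the passage from localization to projections of small norm, as in [7];
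- the removal of signs by doubling the variables [8];
- the diagonal scaling of matrices of lossy networks [1].

The additional steps are a scaling adapted to the test vector and an estimate of the part of each row that is not a difference.

Some notation is needed. Unit coordinate vectors are written $\delta_e$, the all-ones vector is $\mathbf 1$, and $|\xi|$ is the Euclidean norm. For a matrix $P$, put $\|P\|=\max_e\sum_f|P_{ef}|$. Real matrices act on tuples of vectors by $(Ax)_e=\sum_jA_{ej}x_j$. A matrix is called *pairwise* if each row has at most two non-zero entries.

## 2. The control-approximation problem

Let $X$ be a real Hausdorff locally convex space and $E$ a finite index set. The primal problem is

$$\sum_{e\in E}w_e\,\gamma_e\big((Ax)_e-b_e\big)^{\alpha_e}\ \to\ \inf_{x\in M}.\tag{P}$$

Its data are as follows:

- $A\in\mathbb R^{E\times n}$ is pairwise, and $b_e\in X$;
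- $\gamma_e$ is a closed gauge on $X$;
- $w_e>0$ and $1\le\alpha_e\le\alpha$, terms of weight zero being omitted;
- $M\subset X^n$ is convex and has non-empty interior.

The problem of [11, Section 2] has this form under the following assumptions, stated in the notation used there.

**(A)** All spaces $X_j,Y_i$ equal $X$ and all gauges are closed. The operators $S_{ji},T_{lj}$ are real multiples of the identity, and $l_{ij}^*=0$. Each cone $K_{X_j}$ has interior points, for instance $K_{X_j}=X$. Each $W_i$ is a singleton or has interior points. The Slater condition [11, (5.8)] holds.

A state variable whose set $W_i$ is not a singleton gives an additional column of $A$. The set $M$ is the projection of the admissible set onto these state variables and the control variables. It has interior points, because a Slater point can be moved slightly into the interiors of the cones $K_{X_j}$ and of these sets $W_i$.

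Problem (P) is somewhat more general than this. It allows several terms for the same pair of control variables, and a shift $b_e$ in every term.

## 3. Gauges and projection constants

A gauge is a finite, non-negative, sublinear function. Throughout, $\kappa\ge2$ is a constant such that

$$\gamma_f(x)\le1,\quad\gamma_f(y)\le1\quad\Longrightarrow\quad\gamma_e(x-y)\le\kappa\qquad(e,f\in E).\tag{3.1}$$

For a single norm one can take $\kappa=2$. For a single gauge with $\gamma(-x)\le\sigma\gamma(x)$ one can take $\kappa=1+\sigma$. The examples will be built from the finite-dimensional gauge

$$g(\xi)=\sum_f\max\{\xi_f,(1-\kappa)\xi_f\},\tag{3.2}$$

which satisfies $g(-\xi)\le(\kappa-1)g(\xi)$.

Let $\lambda(A)$ be the least value of $\|P\|$ over all projections $P$ of $\mathbb R^E$ onto the range of $A$. By the minimax theorem,

$$\lambda(A)=\max_\nu\ \inf_P\ \sum_e\nu_e\sum_f|P_{ef}|,\tag{3.3}$$

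where $\nu$ runs through the probability vectors on $E$. Define

$$\lambda_n=\sup\{\lambda(A):A\text{ is pairwise with }n\text{ columns}\}.$$

**Lemma 1.** *Let $\Pi$ be the orthogonal projection onto the range of a pairwise matrix $A$ with $n$ columns. For every $\omega\ge0$ with $|\omega|=1$,*

$$\sum_{e,f}\omega_e\omega_f|\Pi_{ef}|\le2\big(1+\sqrt{\ln2n}\big)^2.\tag{3.4}$$

**Proof of Lemma 1.** *Step 1: signs and rank.* Write row $e$ as $(A\xi)_e=\epsilon\rho\,\xi_l-\epsilon'\tau\,\xi_j$ with $\rho,\tau\ge0$ and signs $\epsilon,\epsilon'$. Define a matrix $B$ with $2n$ columns by

$$(B\xi)_{(e,s)}=\rho\,\xi_{(l,s\epsilon)}-\tau\,\xi_{(j,s\epsilon')},\qquad s=\pm1.$$

It maps vectors that are even in $s$ to even vectors, and it acts on odd vectors as $A$ does. Hence the orthogonal projection $\tilde\Pi$ onto its range acts on odd vectors as $\Pi$ does, and

$$|\Pi_{ef}|\le\tfrac12\sum_{s,s'}|\tilde\Pi_{(e,s),(f,s')}|.$$

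Using the unit vector $(\omega,\omega)/\sqrt2$, it therefore suffices to prove (3.4) for matrices $B$ with $2n$ columns and rows

$$(B\xi)_e=\rho_e\xi_{u(e)}-\tau_e\xi_{v(e)},\qquad\rho_e,\tau_e\ge0,\quad u(e)\ne v(e).$$

Zero rows can be discarded. Appending the rows of $\varepsilon I$ preserves this form and makes the matrix injective. The block of the new projection belonging to the old rows is $B(B^TB+\varepsilon^2I)^{-1}B^T$, which tends to the old projection as $\varepsilon\to0$. So $B$ may be assumed injective, with $\Pi=B(B^TB)^{-1}B^T$. By continuity, all $\omega_e$ may be assumed positive.

*Step 2: scaling.* Put

$$\mu=\tfrac12\sum_e\omega_e^2(\delta_{u(e)}+\delta_{v(e)}),\qquad D=\operatorname{diag}\mu.$$

Then $\mu$ is a positive probability vector. Since $B$ is injective, the function $\frac12|B\xi|^2-\sum_u\mu_u\ln\xi_u$ has a minimizer in the open positive orthant. It satisfies $\xi_u(B^TB\xi)_u=\mu_u$ for all $u$.

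Multiply column $u$ by $\xi_u$. This changes neither $\Pi$ nor $\mu$, and it gives $B^TB\mathbf 1=\mu$. Comparing off-diagonal entries and row sums yields

$$B^TB=\Delta+D,\qquad\sum_e(\rho_e-\tau_e)^2=|B\mathbf 1|^2=1,\tag{3.5}$$

where $\Delta$ is the Laplacian of the graph with edges $u(e)v(e)$ and conductances $\rho_e\tau_e$.

*Step 3: the heat kernel.* The matrices $H_t=\exp(-tD^{-1}\Delta)D^{-1}$ are symmetric and have non-negative entries. They satisfy $H_t\mu=\mathbf 1$ and $H_{2t}=H_tDH_t$. With $h^{t,y}=H_t\delta_y$,

$$(B^TB)^{-1}=\int_0^\infty e^{-t}H_t\,dt=\int_0^\infty2e^{-2t}\sum_y\mu_y\,h^{t,y}(h^{t,y})^T\,dt.$$

Let $\mathbb E$ denote integration over $(t,y)$ against the probability measure $2e^{-2t}dt\otimes\mu$. Abbreviate $h=h^{t,y}$, $u=u(e)$ and $v=v(e)$. Then

$$\sum_{e,f}\omega_e\omega_f|\Pi_{ef}|\le\mathbb E\Big(\sum_e\omega_e|(Bh)_e|\Big)^2.\tag{3.6}$$

Each row splits as

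$$(Bh)_e=\sqrt{\rho_e\tau_e}\,(h_u-h_v)+(\rho_e-\tau_e)\bar h_e,\qquad\bar h_e=\frac{\sqrt{\rho_e}\,h_u+\sqrt{\tau_e}\,h_v}{\sqrt{\rho_e}+\sqrt{\tau_e}}.$$

So the inner sum in (3.6) is at most $U+V$, where

$$U=\sum_e\omega_e\sqrt{\rho_e\tau_e}\,|h_u-h_v|,\qquad V=\sum_e\omega_e|\rho_e-\tau_e|\,\bar h_e.$$

*Step 4: the two estimates.* The definition of $\mu$ gives $\sum_e\omega_e^2(h_u+h_v)/2=\langle\mu,h\rangle=1$. The logarithmic mean is at most the arithmetic mean, so the Cauchy–Schwarz inequality gives

$$U^2\le\sum_e\rho_e\tau_e(h_u-h_v)(\ln h_u-\ln h_v)=-\frac d{dt}\sum_k\mu_kh_k\ln h_k.$$

These sums extend over the component of $y$ in the graph of positive conductances. For $t>0$ the vector $h$ is positive there and zero elsewhere. The last sum equals $\ln(1/\mu_y)$ at $t=0$ and is non-negative by Jensen's inequality. Hence

$$\mathbb EU^2\le2\sum_y\mu_y\ln(1/\mu_y)\le2\ln2n.$$

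For the second part, $\bar h_e\le h_u+h_v$ implies

$$V^2\le\Big(\sum_e\omega_e^2\bar h_e\Big)\Big(\sum_e(\rho_e-\tau_e)^2\bar h_e\Big)\le2\sum_e(\rho_e-\tau_e)^2\bar h_e.$$

Since $\sum_y\mu_yh^{t,y}=\mathbf 1$, one has $\mathbb E\bar h_e=1$. By (3.5), $\mathbb EV^2\le2$. Minkowski's inequality and (3.6) now give (3.4). ∎

**Theorem 1.** *For every $n\ge1$,*

$$\lambda_n\le2\big(1+\sqrt{\ln2n}\big)^2.$$

*Moreover $\lambda_1=1$, $\lambda_2=4/3$ and $\lambda_3=(1+\sqrt5)/2$.*

**Proof of Theorem 1.** Let $A$ be pairwise and let $\nu$ be a positive probability vector. Put $\omega_e=\sqrt{\nu_e}$ and $W=\operatorname{diag}\omega$. Let $\Pi$ be the orthogonal projection onto the range of the pairwise matrix $WA$. Then $P=W^{-1}\Pi W$ projects onto the range of $A$, and

$$\sum_e\nu_e\sum_f|P_{ef}|=\sum_{e,f}\omega_e\omega_f|\Pi_{ef}|.$$

Every probability vector is dominated by $1+\varepsilon$ times a positive one. So Lemma 1 and (3.3) prove the estimate.

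For real matrices of rank at most $n$ it is known [2] that

$$\lambda(A)\le\frac{2+(n-1)\sqrt{n+2}}{n+1}.$$

This gives the three values as upper bounds, and the case $n=1$ is clear.

The classical extremal configurations for $n=2,3$ are pairwise. They are three unit rows at angles of $120^\circ$, and the six rows obtained from $(0,1,\pm\frac{1+\sqrt5}2)$ by cyclic shifts. Both are equiangular tight frames. The sign matrix $T$ of $AA^T$ therefore acts on the range of $A$ as a scalar, namely $2$ and $1+\sqrt5$ respectively. For any projection $P$ onto this range, $\operatorname{tr}(TP)\le|E|\,\|P\|$ gives $4\le3\|P\|$ and $3(1+\sqrt5)\le6\|P\|$ respectively. ∎

The next lemma covers variable states.

**Lemma 2.** *Let $A$ be pairwise, with $n$ columns and any number of additional columns. If the additional columns have pairwise disjoint supports, then $\lambda(A)\le1+2\lambda_n$.*

**Proof of Lemma 2.** For each non-zero additional column $c^i$, choose an entry $c^i_{e(i)}$ of largest modulus. Put

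$$Uz=\sum_i\frac{z_{e(i)}}{c^i_{e(i)}}\,c^i.$$

Then $\|U\|\le1$, and $U$ fixes the additional columns. So these columns vanish in $A'=(I-U)A$.

A row of $A$ that meets $c^i$ has at most one other non-zero entry, and $A'$ subtracts from it a multiple of row $e(i)$. The other rows are unchanged. Thus $A'$ is pairwise, and its range lies in that of $A$. If $P'$ projects onto the range of $A'$ with $\|P'\|\le\lambda_n$, then $U+P'(I-U)$ projects onto the range of $A$ and has norm at most $1+2\lambda_n$. ∎

## 4. The dual problem

Put $\varphi_e=w_e\gamma_e^{\alpha_e}$. Perturbing the arguments of the gauges gives the value function

$$N(u)=\inf_{x\in M}\sum_e\varphi_e\big((Ax)_e-b_e+u_e\big),\qquad u\in X^E.$$

The Fenchel–Rockafellar dual problem maximizes $-N^*(p)$, that is,

$$-\sum_e\varphi_e^*(p_e)+\inf_{x\in M}\sum_e\langle p_e,(Ax)_e-b_e\rangle\ \to\ \sup_{p\in(X^*)^E}.\tag{P*}$$

For restrictions as in [11], the Slater condition and Lagrange duality turn the inner infimum into a supremum over multipliers $q^*$. The substitution $p_e=\alpha_ew_e^{1/\alpha_e}p_e^*$ then gives the dual problem of [11, Section 4]. The two dual problems thus have the same value.

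The function $N$ is convex, finite and non-negative. By the Fenchel–Moreau theorem [5], $N^{**}$ is its lower semicontinuous hull. Consequently

$$0\le\sup(\mathrm P^*)=\liminf_{u\to0}N(u)\le N(0)=\inf(\mathrm P).\tag{4.1}$$

This formula also holds for an arbitrary continuous linear operator $A$ and an arbitrary non-empty convex set $M$.

## 5. Duality assertions

The first assertion replaces strong duality for closed gauges.

**Theorem 2.** *Every problem (P) whose gauges satisfy (3.1) obeys*

$$\sup(\mathrm P^*)\le\inf(\mathrm P)\le(1+\kappa\lambda_n)^\alpha\sup(\mathrm P^*).\tag{5.1}$$

*Under (A) and (3.1), this applies to the problem of [11] with fixed states. With variable states it holds with $1+2\lambda_n$ in place of $\lambda_n$, for every $m$.*

**Proof of Theorem 2.** Let $c>\sup(\mathrm P^*)$. By (4.1) there are nets $x^\iota\in M$ and $z^\iota\in X^E$ such that

$$u^\iota:=z^\iota-(Ax^\iota-b)\to0,\qquad\sup_\iota\sum_e\varphi_e(z_e^\iota)<c.$$

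The numbers $\gamma_e(z_e^\iota)$ are bounded. Pass to a subnet along which they converge, and then to a tail. This gives numbers $r_e>0$ with

$$\sup_\iota\gamma_e(z_e^\iota)<r_e,\qquad\sum_ew_er_e^{\alpha_e}<c.\tag{5.2}$$

Choose $\bar x$ and a neighbourhood $O$ of zero with $\bar x+O\subset M$. For a small fixed $t>0$, replace $x^\iota$ by $(1-t)x^\iota+t\bar x$ and $z^\iota$ by $(1-t)z^\iota+t(A\bar x-b)$. Then (5.2) and $u^\iota\to0$ persist, and in addition $x^\iota+tO\subset M$.

The matrix with entries $A_{ej}/r_e$ is pairwise. Hence there is a projection $P$ onto the range of $A$ with

$$\sum_f|P_{ef}|\,r_f\le\lambda_nr_e\qquad(e\in E).\tag{5.3}$$

Write $P=AR$ with a real matrix $R$. Fix an index $\iota_0$ with $Ru^{\iota_0}\in tO$, and put $x=x^{\iota_0}+Ru^{\iota_0}\in M$. Since $(I-P)A=0$,

$$Ax-b=Pz^{\iota_0}-(I-P)b,\qquad(I-P)z^\iota\to-(I-P)b.$$

It follows that

$$Ax-b=\lim_\iota\big(z^\iota+P(z^{\iota_0}-z^\iota)\big).$$

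By (3.1) and (5.2), $\gamma_e(\pm(z_f^{\iota_0}-z_f^\iota))\le\kappa r_f$. As $\gamma_e$ is closed, (5.3) yields

$$\gamma_e\big((Ax)_e-b_e\big)\le r_e+\kappa\sum_f|P_{ef}|r_f\le(1+\kappa\lambda_n)r_e.$$

Thus $\inf(\mathrm P)\le(1+\kappa\lambda_n)^\alpha c$, which proves (5.1).

No term in [11] contains two state variables. For variable states, Lemma 2 therefore gives (5.3) with $1+2\lambda_n$. ∎

For the class (P), the factor in (5.1) is exact.

**Theorem 3.** *Let $n\ge1$, $\kappa\ge2$, $\alpha\ge1$ and $c<(1+\kappa\lambda_n)^\alpha$. There is a problem (P) in an inner product space, with one closed gauge satisfying (3.1) and all exponents equal to $\alpha$, such that*

$$\sup(\mathrm P^*)\le1,\qquad\inf(\mathrm P)>c.$$

*Each variable is restricted by finitely many continuous linear inequalities, and the Slater condition holds.*

**Proof of Theorem 3.** Choose a pairwise matrix $A_0$ with $n$ columns and $\lambda(A_0)$ close to $\lambda_n$. Let $\nu$ be a maximizer in (3.3) for $A_0$. Form $A$ by repeating every row $J$ times, and give each copy of row $i$ the weight $\nu_i/J$. Let $E$ be the row set of $A$, so that $\sum_ew_e=1$. Rows of weight zero are kept in the construction but contribute no term to (P). Put $C=\ker A^T$.

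*The space.* Let $X$ consist of the finitely supported sequences $x=(\xi_0,\xi_1,\dots)$ in $\mathbb R^E$ with $\xi_0\in C$. Write $[\xi]_k$ for the sequence with entry $\xi$ in position $k$ and zeros elsewhere. Define

$$\Phi x=\sum_{k\ge0}\xi_k,\qquad\|x\|_X^2=|\Phi x|^2+\sum_{k\ge1}k^{-2}|\xi_k|^2,\qquad\gamma(x)=\sum_{k\ge0}g(\xi_k).$$

The gauge $\gamma$ satisfies (3.1). It is closed, because it is the supremum over $K$ of the continuous functions

$$g\Big(\Phi x-\sum_{k=1}^K\xi_k\Big)+\sum_{k=1}^Kg(\xi_k).$$

*The problem.* Let $Q$ be the orthogonal projection onto $C$. The matrix $I-Q$ is symmetric and has the same range as $A$. So there are $y_1,\dots,y_n\in\mathbb R^E$ with $\sum_jA_{ej}y_j=\delta_e-Q\delta_e$ for all $e$. For $\varepsilon>0$ put

$$b_e=-[Q\delta_e]_0,\qquad M=\{x\in X^n:\|\Phi x_j-y_j\|_\infty\le\varepsilon\text{ for all }j\}.$$

*The dual value.* For $k\ge1$ the points $x_j=[y_j]_k$ satisfy the restrictions strictly. For them,

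$$(Ax)_e-b_e-[\delta_e]_k=[Q\delta_e]_0-[Q\delta_e]_k,$$

and this vector has norm at most $1/k$. Since $\gamma([\delta_e]_k)=1$, formula (4.1) gives $\sup(\mathrm P^*)\le1$.

*The primal value.* Suppose first that $\Phi x_j=y_j$ for all $j$. Let $\zeta_j$ be the sum of the entries of $x_j$ in positions $k\ge1$, and put $\pi_e=\sum_jA_{ej}\zeta_j$. The entries of $(Ax)_e-b_e$ sum to $\delta_e$, and those in positions $k\ge1$ sum to $\pi_e$. Its entry in position $0$ is therefore $\delta_e-\pi_e$, and this vector lies in $C$.

Let $P$ be the matrix with rows $\pi_e$. Its range lies in that of $A$, and $(I-P)A=0$. So $P$ projects onto the range of $A$. Subadditivity of $g$ and (3.2) give

$$\gamma\big((Ax)_e-b_e\big)\ge g(\delta_e-\pi_e)+g(\pi_e)\ge1+\kappa\sum_{f\ne e}|P_{ef}|.$$

The $J$ copies of a row have the same vector $\pi_e$. In the average over these copies, omitting the diagonal entry therefore loses at most the fraction $1/J$ of $\sum_f|P_{ef}|$. Moreover, keeping one copy of each row of $P$ and adding up the columns within each group of copies gives a projection onto the range of $A_0$. Its absolute row sums are no larger than those of $P$. By the choice of $\nu$,

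$$\sum_ew_e\gamma\big((Ax)_e-b_e\big)\ge1+\kappa(1-1/J)\lambda(A_0).\tag{5.4}$$

For general $x\in M$, adding $[y_j-\Phi x_j]_1$ to $x_j$ leads to the case just treated. This changes the left side of (5.4) by at most $c_0\varepsilon$, where $c_0$ depends only on $A$ and $\kappa$. For small $\varepsilon$, Jensen's inequality gives

$$\inf(\mathrm P)\ge\big(1+\kappa(1-1/J)\lambda(A_0)-c_0\varepsilon\big)^\alpha.$$

Choosing $A_0$, then $J$, then $\varepsilon$ makes this larger than $c$. ∎

**Remark 1.** For $n=1$ one can take $A_0=(1)$. The example is then a restricted Fermat–Weber problem of the form (1.1), with given points $b_e$. Its exact worst-case factor is $(1+\kappa)^\alpha$, which is $3^\alpha$ for a norm.

For $n\ge2$, Theorem 3 uses repeated and shifted terms. The next theorem shows that the order of growth needs neither.

**Theorem 4.** *Let $n\ge1$, $d=\lfloor\log_2(n+1)\rfloor$, $\kappa\ge2$ and $\alpha\ge1$. There is a location problem (1.1) in an inner product space, with a closed gauge satisfying (3.1) and the single given point $0$, such that*

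$$\sup(\mathrm P^*)\le1,\qquad\inf(\mathrm P)\ge\Big(1+\frac{\kappa(d-1)}4\Big)^\alpha.$$

*Each new point is restricted to one closed half-space, so the Slater condition holds. For $\kappa=2$ the gauge is a norm.*

**Proof of Theorem 4.** Surplus variables can be given weight zero, so let $n=2^d-1$. Consider the cube with vertex set $\{-1,1\}^d$, edge set $E$ and base vertex $o=-\mathbf 1$. An edge $e$ of direction $i$ has endpoints $e^\pm$ with $i$-th coordinate $\pm1$. For $j\ne i$, their common $j$-th coordinate is written $e_j$. Put $\nabla\psi(e)=\psi(e^+)-\psi(e^-)$.

*The space.* Let $X$ consist of the finitely supported sequences $x=(\xi_1,\xi_2,\dots)$ in $\mathbb R^E$. Define

$$\Phi x=\sum_k\xi_k,\qquad\|x\|_X^2=|\nabla^T\Phi x|^2+\sum_kk^{-2}|\xi_k|^2,\qquad\gamma(x)=\sum_kg(\xi_k).$$

The gauge $\gamma$ satisfies (3.1). It is closed, being the supremum of its continuous partial sums.

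*The problem.* There is one new point $x_v$ for each vertex $v\ne o$, and $x_o=0$ is the given point. The objective function is

$$\frac1{|E|}\sum_{e\in E}\gamma(x_{e^+}-x_{e^-})^\alpha.$$

It has the form (1.1) when the vertices are numbered by decreasing coordinate sum.

For edges $e,f$ of directions $i,j$, put $s_e(f)=1$ if $i=j$ and $s_e(f)=e_jf_i$ otherwise. The vector $t_e=(1-\frac\kappa2)\mathbf 1+\frac\kappa2s_e$ has entries in $\{1,1-\kappa\}$. Hence

$$\gamma(x)\ge\langle t_e,\Phi x\rangle\qquad(x\in X).\tag{5.5}$$

For vertices $v,y$ define

$$\psi_v(y)=\frac\kappa8\big(2\langle v,y\rangle+\langle v,y\rangle^2\big)+\frac12\Big(1-\frac\kappa2\Big)\langle v,\mathbf 1\rangle\langle y,\mathbf 1\rangle.$$

Let $e(v,i)$ be the edge of direction $i$ at $v$. For an edge $f$ of direction $j$,

$$\sum_iv_i\,t_{e(v,i)}(f)=\Big(1-\frac\kappa2\Big)\langle v,\mathbf 1\rangle+\frac\kappa2v_j\Big(1+\sum_{i\ne j}v_if_i\Big)=\nabla\psi_v(f).\tag{5.6}$$

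The functional $\ell_v(x)=\langle\psi_v,\nabla^T\Phi x\rangle$ is continuous. It is non-zero, since (5.6) has modulus at least $d$ when $f$ contains $v$. The restrictions are the half-spaces

$$\ell_v(x_v)\ge\psi_v(v)-\psi_v(o).\tag{5.7}$$

For $v=o$ this inequality holds trivially.

*The primal value.* Let $x$ be admissible. By (5.5), (5.6) and (5.7),

$$\sum_e\gamma(x_{e^+}-x_{e^-})\ge\sum_v\ell_v(x_v)\ge\sum_v\big(\psi_v(v)-\psi_v(o)\big).$$

Over all vertices, $\langle v,\mathbf 1\rangle$ has mean $0$ and mean square $d$. So the last sum equals

$$2^d\Big(\frac\kappa8(d^2+d)+\Big(1-\frac\kappa2\Big)\frac d2\Big)=d\,2^{d-1}\Big(1+\frac{\kappa(d-1)}4\Big).$$

Since $|E|=d\,2^{d-1}$, Jensen's inequality gives the bound for $\inf(\mathrm P)$.

*The dual value.* Choose $y_v\in\mathbb R^E$ with $\nabla^Ty_v=\delta_v-\delta_o$ and $y_o=0$, for instance the indicator of a monotone path from $o$ to $v$. The points $x_v=[y_v]_k$ satisfy (5.7) with equality. Since $\nabla^T(y_{e^+}-y_{e^-}-\delta_e)=0$,

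$$\big\|x_{e^+}-x_{e^-}-[\delta_e]_k\big\|_X=\frac1k\,|y_{e^+}-y_{e^-}-\delta_e|\to0.$$

As $\gamma([\delta_e]_k)=1$, formula (4.1) gives $\sup(\mathrm P^*)\le1$. ∎

**Remark 2.** The assumptions on the operators and on $M$ cannot simply be dropped, even for $n=m=1$ and $\alpha=1$. Let $X$ be the space of convergent sequences with coordinatewise convergence, let $\gamma$ be the supremum norm, and let $a=\mathbf 1$.

(i) Take $M=X$ and the control operator $Sx=(x_k/k)_k$. Every $Sx$ is a null sequence, so $\inf_x\gamma(Sx-a)=1$. The range of $S$ is dense in $X$, so (4.1) gives the dual value $0$.

(ii) Take the identity operator and, for $0<\varepsilon<1$, the closed subspace

$$M=\{x:(1-\varepsilon)x_{2k}=(1+\varepsilon)x_{2k-1}\text{ for all }k\}.$$

Its elements are null sequences, so the primal value is $1$. Let $x^K\in M$ consist of $K$ blocks $(1-\varepsilon,1+\varepsilon)$ followed by zeros. Then $x^K-a$ differs from a vector of gauge $\varepsilon$ only beyond position $2K$. By (4.1) the dual value is at most $\varepsilon$.

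## 6. Conclusions and summary

For closed gauges satisfying (3.1), scalar control operators, no linear terms and restriction sets with interior points, the following has been proved.

1. The dual value determines the primal value up to the factor $(1+\kappa\lambda_n)^\alpha$, where $\lambda_n\le2(1+\sqrt{\ln2n})^2$. Variable states as in (A) only replace $\lambda_n$ by $1+2\lambda_n$.
2. This factor is exact for the class (P), which admits repeated and shifted terms. For a norm, $\alpha=1$ and $n=1,2,3$, it equals $3$, $11/3$ and $2+\sqrt5$.
3. Already for the location problem (1.1) under the Slater condition, the worst ratio lies between $(c_1\kappa\ln n)^\alpha$ and $(c_2\kappa\ln n)^\alpha$ for $n\ge3$, with absolute constants $c_1,c_2>0$. The strong duality theorem of [11] therefore does not extend to closed gauges, even up to a factor independent of $n$.

The leading constant in the growth of $\lambda_n$ is not determined here. Neither is the worst ratio for (1.1) without restrictions.
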